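\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Leak}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Stochastic Signed Rectified Flow:\\ Minimax-Optimal Steering of Learned Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case cost of steering learned flows for $\pi^1,\dots,\pi^k$ toward a target $\tau$. Each flow is accurate to $\eta>0$ in total variation on paths, and likelihood ratios can be evaluated on clean samples. An algorithm pays for each guided trajectory and may use arbitrary history-dependent guidance weights. The worst case is over all instances with a given joint law of the likelihood ratios. With $N$ trajectories on average, no algorithm can guarantee total variation error below
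\[
\Err=\min_{b\in\R^k,\ \sum_i b_i\le N}\Big\{\big\|\big(\tau-\textstyle\sum_i b_i\pi^i\big)_+\big\|+\eta\|b\|_1\Big\}.
\]
A stochastic form of Signed Rectified Flow, followed by rejection, attains error $\Err$ with $N/(1-\Err)$ trajectories on average. For avoiding a forbidden set, the same flow is exactly minimax optimal at every number of trajectories. In this model, as $\eta\downarrow0$, removing the buffer region of Signed Rectified Flow at strength $\alpha$ costs $\Theta(1+\alpha)$ trajectories in the worst case. The tilted target of classifier-free guidance costs $\Theta(p^{-\omega})$ for a class of probability $p$ at scale $\omega$. For sufficiently small $\eta$, we also give a self-tuning sampler that needs neither $b$ nor the normalizing constant of $\tau$. Its cost is polylogarithmic in a given bound on $\|b\|_1$.
\end{abstract}

\section{Introduction}

Pretrained flows are often asked to generate from a distribution on which none of them was trained. A user may want to sharpen a conditional model against an unconditional one, subtract an unsafe component, or isolate what fine-tuning added to a base model. In each case, the available velocity fields describe laws $\pi^1,\dots,\pi^k$, and the goal is another law $\tau$.

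Guidance combines these fields with weights that sum to one~\cite{ho}. It uses a single trajectory, but generally misses the intended law~\cite{bradley,chidambaram}. Markov chain and particle corrections recover that law in a limit of growing computation~\cite{du,fkc,mattar,takagi}. This leaves a basic question: how much computation does a given target require, and which method uses it best?

Liao, Su, Chen, and Liu~\cite{signedrf} introduced Signed Rectified Flow (Signed RF), a guidance rule derived from the signed measure $(1+\alpha)\pi^+-\alpha\pi^-$. For exact fields, and under regularity assumptions, they showed that its law lies below the positive part of the signed marginal. We show that their construction answers the general question in the worst case. The governing quantity is
\begin{equation}\label{eq:err}
\Err(N,\eta)=\min_{b\in\R^k,\ \sum_i b_i\le N}\Big\{\|(\tau-\mu_b)_+\|+\eta\|b\|_1\Big\},
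\qquad \mu_b=\sum_{i=1}^k b_i\pi^i .
\end{equation}
Here $N$ is the expected number of trajectories, $\eta>0$ is the model error, and $\|\cdot\|$ is the total variation norm, which for a positive measure is its mass. The first term is the target mass that $\mu_b$ fails to cover. The second is the amplified model error.

A stochastic Signed RF attains this error with $N/(1-\Err)$ trajectories, without any regularity assumption on the data. Conversely, fix \emph{any} laws $\pi^1,\dots,\pi^k,\tau$. No method with budget $N$ guarantees a smaller error on all instances whose likelihood ratios have the same joint law. In particular, no guarantee stated in terms of $f$-divergences between the models and the target can improve on Eq.~\ref{eq:err}. Rejection sampling from unguided models corresponds to $b\ge0$. Thus, in this worst-case sense, what guidance adds is the use of negative coefficients.

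Sec.~\ref{sec:paths} constructs the sampler from learned fields. Sec.~\ref{sec:optimal} specifies the competing algorithms and presents the matching bounds for sampling and for exclusion. Sec.~\ref{sec:tuning} shows how to find the signed coefficients automatically. Sec.~\ref{sec:applications} computes the cost of several standard targets. Formal statements and complete proofs are in Appendix~\ref{app:proofs}.

\section{Method}

\subsection{From Signed Rectified Flow to Signed Path Measures}\label{sec:paths}

\paragraph{Rectified Flow as a path measure.}
Rectified Flow~\cite{rf} interpolates between Gaussian noise and $X\sim\pi$ over $t\in[0,1]$. We index time by $s=t^2/(1-t)^2$ and write
\[
Y_s=sX+B_s,\qquad s\ge0,
\]
where $B$ is an independent Brownian motion in $\R^d$. Then $tY_s/s$ has the law of the interpolation at time $t$. The denoiser $D_s(y)=\E[X\mid Y_s=y]$ determines the velocity through $v_t(z)=(D_s(sz/t)-z)/(1-t)$. We call the law of the path $Y$ the \emph{lift} of $\pi$, and extend lifts linearly to signed measures. The \emph{endpoint} of a path is $\lim_{s\to\infty}Y_s/s$, or a failure symbol $\bot$ if the limit does not exist.

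\paragraph{Learned flows.}
Let $\PP^i$ be the lift of $\pi^i$. A learned denoiser $\hat D^i_s(y)$ is a measurable function with at most linear growth in $y$, uniformly on bounded time intervals. Let $\hat\PP^i$ be the law of its stochastic sampler
\[
\dd Y_s=\hat D^i_s(Y_s)\,\dd s+\dd B_s,\qquad Y_0=0 .
\]
The flows are \emph{$\eta$-accurate} if $\TV(\hat\PP^i,\PP^i)\le\eta$ for all $i$, where $\TV$ is half the norm of the difference. By the usual Girsanov and Pinsker bounds, it suffices that the excess denoising loss $\int_0^\infty\E_{\PP^i}|\hat D^i_s-D^i_s|^2\,\dd s$ be at most $4\eta^2$.

\paragraph{Stochastic Signed RF.}
Fix $a\in\R^k$ with $\sum_i a_i=1$. Along the current path, track the likelihoods
\[
L^i_s=\exp\Big(\int_0^s\hat D^i_u(Y_u)\cdot\dd Y_u-\frac12\int_0^s|\hat D^i_u(Y_u)|^2\,\dd u\Big),
\]
and evolve
\begin{equation}\label{eq:signed}
\dd Y_s=\frac{\sum_i a_iL^i_s\,\hat D^i_s(Y_s)}{\sum_i a_iL^i_s}\,\dd s+\dd B_s,\qquad Y_0=0 .
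\end{equation}
For exact denoisers, $L^i_s$ is the $i$th marginal density up to a common factor. With $a=(1+\alpha,-\alpha)$, the drift is then the denoiser of the Signed RF velocity of~\cite{signedrf}.

For learned denoisers, the denominator still almost surely never vanishes. Proposition~\ref{prop:domination} shows that the endpoint law $\nu_a$ satisfies
\begin{equation}\label{eq:domination}
\nu_a\le(\mu_a)_++e_a
\qquad\text{for a positive measure $e_a$ with }\|e_a\|\le\eta\|a\|_1 .
\end{equation}

\subsection{Optimality of Signed RF}\label{sec:optimal}

\paragraph{Instances and profiles.}
Let $\bar\pi$ be the average of $\tau,\pi^1,\dots,\pi^k$, and define the likelihood vector
\[
\ell(x)=\Big(\frac{\dd\tau}{\dd\bar\pi},\frac{\dd\pi^1}{\dd\bar\pi},\dots,\frac{\dd\pi^k}{\dd\bar\pi}\Big)(x).
\]
An \emph{instance} consists of these probability laws on some $\R^d$, a fixed version of $\ell$, and $\eta$-accurate denoisers. Its \emph{profile} is the law of $\ell$ under $\bar\pi$. The profile determines every $f$-divergence between the laws. It also determines $\Err(N,\eta)$.

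\paragraph{Runs and algorithms.}
A \emph{run} starts from noise, or from any chosen time and state, and follows
\begin{equation}\label{eq:run}
\dd Y_s=\Big(\frac{1+\kappa_s}{2}\sum_i w^i_s\hat D^i_s(Y_s)+\frac{1-\kappa_s}{2s}\,Y_s\Big)\dd s+\sqrt{\kappa_s}\,\dd B_s,
\qquad \sum_i w^i_s=1 .
\end{equation}
The noise level $\kappa_s\in[0,1]$ interpolates between the flow ODE and the stochastic sampler. The weights may have any sign and size. The algorithm observes the path and all denoisers along it, and may stop at any time. A run that reaches $s=\infty$ also reveals $\ell$ at its endpoint.

Evaluating the denoisers at a chosen point counts as a run of length zero. So does evaluating $\ell$ at a chosen point, which is then the endpoint of that run.

An \emph{algorithm} makes runs one after another and returns one of their endpoints. Any other output can be obtained at the price of one more run. All choices may depend on the profile, on private randomness, and on everything observed so far. We assume that these rules determine the law of the execution. The model includes guidance with any schedule or feedback rule. It also includes every particle or Markov chain method that queries the denoisers and $\ell$, at a cost no greater than its number of evaluations.

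\medskip
The following statements hold for every profile and every $\eta\in(0,1]$.

\begin{itemize}[leftmargin=1.2em]
\item \textbf{Rejection sampling works with a signed proposal.}
Let $b$ attain $\Err=\Err(N,\eta)<1$. Run Eq.~\ref{eq:signed} with $a=b/\sum_i b_i$, and accept the endpoint with probability
\begin{equation}\label{eq:accept}
\rho=\min\{1,\tau/\mu_b\}\,\one\{\mu_b>0\},
\end{equation}
where the density ratio is computed from $\ell$ and $\rho(\bot)=0$. Repeating until acceptance gives error at most $\Err$ and takes at most $N/(1-\Err)$ runs on average.

\item \textbf{No algorithm does better.}
With $N$ runs on average, the worst-case error over instances with this profile is at least $\Err$. Theorem~\ref{thm:main} proves both bounds. Together they determine the number of runs needed for error $\eps$ to within a factor $1/(1-\eps)$.

\item \textbf{For exclusion, the bounds coincide.}
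Suppose that the goal is to avoid a set $\mathcal B$, whose membership can be tested at endpoints. With at most $n$ runs, the minimax probability of failure is exactly $\Leak(\eta)^n$, where
\begin{equation}\label{eq:leak}
\Leak(\eta)=1\wedge\min_{\sum_i a_i=1}\Big\{(\mu_a)_+(\mathcal B)+\eta\|a\|_1\Big\}.
\end{equation}
Independent runs of stochastic Signed RF attain it (Theorem~\ref{thm:exclusion}).
\end{itemize}

\paragraph{The testing picture.}
Guidance acts through differences between the models. A region to which all models assign the same probability $\delta$ need not produce any such difference until a trajectory is already inside it. Each run then finds the region with probability $\delta$, however important it is to the target. By duality, regions of this kind are the only obstruction:
\begin{equation}\label{eq:dual}
\Err(N,\eta)=\max\Big\{\tau(h)-N\delta:\ 0\le h\le1,\ \delta\ge0,\ |\pi^i(h)-\delta|\le\eta\text{ for all }i\Big\}.
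\end{equation}
Here $\pi(h)=\int h\,\dd\pi$. Our lower bound turns each feasible $h$ into such a region without changing the profile.

\paragraph{Remark.}
The lower bound is a worst case over geometry. Particular instances can be much easier. For example, constant guidance samples its tilted target exactly for two Gaussians with equal covariance. The theorem says that any such gain must use more than the profile. We allow arbitrarily small $\eta>0$, but claim no lower bound for exact fields. If network evaluations are counted instead of runs, the lower bound remains valid, while the upper bound is multiplied by the number of steps per run (Remark~\ref{rem:steps}).

\subsection{Signed Rectified Flow without Tuning}\label{sec:tuning}

The best coefficients depend on the profile, which is usually unknown. When $\|b\|_1$ is large, they also depend on events that unguided samples rarely visit. We therefore let the signed runs locate these events. The method stops a run when its denominator becomes small relative to the current uncertainty about the coefficients, and updates the coefficients at that state.

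Let $k\ge2$, $1\le N\le\Lambda$, and $0<\eps\le1/2$. Let $H$ be the least positive multiple of $20$ with
\begin{equation}\label{eq:H}
H>40k\log(8H\Lambda^2/\eps),\qquad\text{so that}\qquad H=O\big(k\log(k\Lambda/\eps)\big).
\end{equation}
The state consists of coefficients $c$ with $\sum_i c_i=1$ and a positive definite operator $A$ on $V=\{x\in\R^k:\sum_i x_i=0\}$. Initially $c=(1,0,\dots,0)$ and $A=(N/2\Lambda)^2I$. Write $\|x\|_A^2=\langle x,Ax\rangle$.

\paragraph{Guarded runs.}
Run Eq.~\ref{eq:signed} with coefficients $c$. Let $g_s$ be the orthogonal projection of $L_s/\langle c,L_s\rangle$ onto $V$, so that $g_0=0$. \emph{Abort} the run when $\|g_s\|^2_{A^{-1}}$ first reaches $H$.

\paragraph{Tuning.}
Make $n=\lceil H^2N/(100\eps)\rceil$ guarded runs. Whenever one aborts, with $g_s=g$, replace the state by
\begin{equation}\label{eq:update}
A'=A+gg^\top/H^2,\qquad c'=c+(A')^{-1}g/H .
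\end{equation}
Afterwards, select the state used in a uniformly random one of the $n$ runs. This phase does not use the target.

\paragraph{Sampling.}
Make $n'=\lceil(1+H)N/\eps\rceil$ guarded runs with the selected state. Give weight $\tau/\mu_c$ to each unaborted run whose endpoint has $\mu_c>0$, and weight zero to the others. Return an endpoint with probability proportional to its weight, and fail if all weights vanish. Only an unnormalized density of $\tau$ is needed.

Suppose that some $b$ with $\sum_i b_i=N$ and $\|b\|_1\le\Lambda$ covers all but $\eps$ of the target, and that $\eta\le\eps^2/(\Lambda H^2)$. Theorem~\ref{thm:tuning} shows that this procedure has error $O(\eps)$ and uses $O(H^2N/\eps)$ runs.

\section{Applications}\label{sec:applications}

\paragraph{What one trajectory can sample.}
For $\sum_i a_i=1$ we have $\|(\tau-\mu_a)_+\|=\TV(\tau,\mu_a)$. One signed run, with no rejection, has error at most $\TV(\tau,\mu_a)+\eta\|a\|_1$. Moreover, $\Err(1,\eta)\ge\inf_a\TV(\tau,\mu_a)$, because increasing a coefficient cannot increase the uncovered mass. As $\eta\downarrow0$, the minimax error of one run therefore tends to the distance from $\tau$ to the affine hull of the models. It tends to zero exactly when $\tau$ is a signed mixture of them.

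\paragraph{Extracting a rare component.}
Let $\pi^+=(1-\delta)\pi^-+\delta\tau$, with $\tau$ and $\pi^-$ mutually singular. One signed run with $a=(1/\delta,1-1/\delta)$ has error at most $2\eta/\delta$. An unguided sample falls in the new component with probability at most $\delta+\eta$. Selecting among unguided samples therefore needs $(1-\eps)/(\delta+\eta)$ of them on average for error $\eps$. The gain from negative coefficients is unbounded.

\paragraph{Pointwise compositions.}
Many targets have the form $\tau\propto F(\pi^1,\dots,\pi^k)$, where $F\ge0$ is continuous and homogeneous of degree one on a convex cone of admissible density vectors. Let $\Gamma_F$ be the ratio of the concave envelope of $F$ to its convex envelope at $(1,\dots,1)$. By Corollary~\ref{cor:composition}, for any fixed error in $(0,1/4]$ and small enough $\eta$, the worst-case cost is $\Theta(\Gamma_F)$ runs.

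\paragraph{Removing the buffer.}
Signed RF leaves a buffer region of the positive part unsampled~\cite{signedrf}. Sampling the whole normalized positive part corresponds to $F(z)=((1+\alpha)z_1-\alpha z_2)_+$ on $\R_+^2$. This function is convex with $F(1,1)=1$, and its concave envelope is $(1+\alpha)z_1$. Hence $\Gamma_F=1+\alpha$. Any method that removes the buffer to error $1/4$ needs $(1+\alpha)/4$ runs in the worst case.

\paragraph{The target of classifier-free guidance.}
Let $\pi^+$ be the law $\pi^-$ conditioned on a class of probability $p<1$. The tilted target at scale $\omega>0$ corresponds to $F(z)=z_1^{1+\omega}z_2^{-\omega}$ on $\{0\le pz_1\le z_2\}$. This function is convex, and its concave envelope is $p^{-\omega}z_1$. Hence $\Gamma_F=p^{-\omega}$. In the worst case, no schedule or particle correction reaches error $1/4$ with fewer than $p^{-\omega}/4$ runs.

\section{Conclusion}

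One convex program gives the worst-case trade-off between trajectories, model error, and sampling error for every profile. Its primal solutions are signed mixtures, which stochastic Signed RF turns into samplers. Its dual solutions describe regions that guidance cannot find faster than unguided sampling. A natural next question is which geometric assumptions on the data allow this bound to be beaten.

\appendix

\section{Related Work}

\paragraph{Signed and negative guidance.}
The signed target, its velocity, and the buffer region are due to Liao et al.~\cite{signedrf}. Their analysis concerns the deterministic flow with exact fields before terminal time. Dynamic Negative Guidance~\cite{dng} uses a related state-dependent scale and tracks a posterior along the sampling path. SuperDiff~\cite{superdiff} tracks densities by It\^o calculus to combine models. A discrete precursor is the bit-by-bit sampling of a signed approximation by Bremner, Montanaro, and Shepherd~\cite{bms}.

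Our sampler combines the signed velocity with path likelihoods, and is a Doob transform by a stopped martingale. The contributions here are its guarantee with learned fields, its minimax optimality, and the tuning procedure.

\paragraph{Corrections and hardness.}
Markov chain and Feynman--Kac methods correct guidance toward prescribed compositions~\cite{du,fkc,takagi}. Mattar and Freedman~\cite{mattar} extend the latter to general pointwise functions of several models. Soiffer et al.~\cite{soiffer} study failures of composition with learned models. For a single model, posterior sampling can be computationally hard~\cite{gupta,mrr}, while some structured rewards are tractable with exact scores~\cite{mrr,mrr2}. Our lower bound needs no complexity assumption and is matched for every profile. It does not constrain methods that rely on exact scores or on geometric structure in the reward.

\paragraph{Rejection and importance sampling.}
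The closest quantitative results concern selection from independent draws of one proposal~\cite{cd,bp}. The uncovered mass $\|(\tau-N\pi)_+\|$ governs that problem and is used in inference-time alignment~\cite{huang}. Theorem~\ref{thm:main} treats algorithms that can also steer, restart, and inspect the generating process.

\paragraph{Testing, hedging, and online learning.}
At $\eta=0$, the functions in Eq.~\ref{eq:dual} are the similar tests of Neyman--Pearson theory~\cite{lr}. An analogous duality underlies shortfall hedging~\cite{fl}. The hard instances combine unstructured search with additive secret sharing. Eq.~\ref{eq:update} and its quadratic potential are adapted from the Online Newton Step~\cite{ons}. Continuity of the paths lets us stop each run when the update has exactly the required size.

\section{Proofs and Additional Derivations}\label{app:proofs}

We use four standard facts.
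\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For a drift of linear growth, the Girsanov exponential is a martingale under Wiener measure. It is the density, up to each finite time, of the unique weak solution~\cite[Secs.~3.5 and 5.3]{ks}.
\item The lift of a compactly supported law solves $\dd Y_s=D_s(Y_s)\,\dd s+\dd B'_s$ for a Brownian motion $B'$~\cite[Ch.~7]{ls}.
\item A continuous martingale $Z$ with $Z_0=0$ and total quadratic variation at most one satisfies $\Pr(\sup|Z|\ge R)\le2e^{-R^2/2}$.
\item For a continuous function that is affine in each of two variables, an infimum over a convex set and a maximum over a compact convex set can be exchanged~\cite{sion}.
\end{enumerate}
Write $\MM_a=\sum_i a_i\PP^i$ and $\hat\MM_a=\sum_i a_i\hat\PP^i$. Their difference has total mass zero, so
\begin{equation}\label{eq:patherror}
\|(\hat\MM_a-\MM_a)_\pm\|\le\eta\|a\|_1 .
\end{equation}
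Since the endpoint is a function of the path, $(\MM_a)_\pm$ is the lift of $(\mu_a)_\pm$. Let $\mathcal F_s$ be the filtration of the path.

\begin{proposition}[Law of stochastic Signed RF]\label{prop:domination}
Let $\sum_i a_i=1$, let $W_s=\langle a,L_s\rangle$, and let $\zeta$ be the first zero of $W$. Eq.~\ref{eq:signed} has a weak solution on $[0,\infty)$ whose law $\QQ_a$ has Wiener density $W_{s\wedge\zeta}$ on $\mathcal F_s$. If the flows are $\eta$-accurate, its endpoint law satisfies Eq.~\ref{eq:domination}.
\end{proposition}

\begin{proof}
By (i), $W_{s\wedge\zeta}$ is a nonnegative continuous martingale with mean one. It defines consistent laws on finite time intervals, and hence a law $\QQ_a$ on continuous paths. The density vanishes on $\{\zeta\le s\}$, so $\zeta=\infty$ almost surely under $\QQ_a$. Since $\dd W_s=\sum_i a_iL^i_s\hat D^i_s\cdot\dd Y_s$, Girsanov's theorem gives Eq.~\ref{eq:signed}.

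For $E\in\mathcal F_s$ we have
\[
\QQ_a(E)=\hat\MM_a(E\cap\{\zeta>s\})\le(\hat\MM_a)_+(E).
\]
The monotone class theorem extends the inequality to all events. Thus $\QQ_a\le(\MM_a)_++(\hat\MM_a-\MM_a)_+$. Take endpoints and apply Eq.~\ref{eq:patherror}.
\end{proof}

\begin{proposition}[Duality]\label{prop:dual}
For $\eta>0$, Eq.~\ref{eq:dual} holds. Moreover, there is a function $0\le h\le\one_{\mathcal B}$ with $|\pi^i(h)-\Leak(\eta)|\le\eta$ for all $i$.
\end{proposition}

\begin{proof}
The minima in Eqs.~\ref{eq:err} and~\ref{eq:leak} are attained, since the objectives are continuous and coercive. The set
\[
C=\big\{(\tau(h),\pi^1(h)+e_1,\dots,\pi^k(h)+e_k):\ 0\le h\le1,\ |e_i|\le\eta\big\}
\]
is convex. It is compact by weak-$*$ compactness of $\{0\le h\le1\}$. The objective in Eq.~\ref{eq:err} equals $\max_{(z_0,z)\in C}(z_0-\langle b,z\rangle)$. Exchange the two optimizations by (iv). The infimum over $\sum_i b_i\le N$ is $-\infty$ unless $z=\delta\one$ with $\delta\ge0$, in which case it is $z_0-N\delta$. This proves Eq.~\ref{eq:dual}.

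For the second claim, let $C'$ be the set of vectors $(\pi^i(h)+e_i)_i$ with $0\le h\le\one_{\mathcal B}$ and $|e_i|\le\eta$. The inner minimum in Eq.~\ref{eq:leak} equals
\[
\min_{\sum_i a_i=1}\max_{z\in C'}\langle a,z\rangle=\max\{\beta:\beta\one\in C'\}.
\]
Since $C'$ is convex and contains $0$, it contains $\Leak(\eta)\one$.
\end{proof}

\paragraph{A common base space.}
Every law on $\R^{k+1}$ is the law of a measurable function of a uniform variable. Each profile is therefore realized by probability densities $p_0,p_1,\dots,p_k$ on $[0,1)$, where $p_0$ represents the target. Add an independent uniform coordinate, and regard them as densities on the torus $U=[0,1)^2$. A function $0\le h\le1$ on $[0,1)$ is then represented by the set $G=\{(u,u'):u'<h(u)\}$, since $\int_Gp_i=\int hp_i$.

\begin{proposition}[Hiding a balanced region]\label{prop:hide}
Let $G\subseteq U$ be measurable, $\delta\in[0,1]$, $\xi\in(0,1)$, and $n\ge1$. Suppose that
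\[
\Big|\int_Gp_i-\delta\Big|\le\eta-\xi\qquad(1\le i\le k).
\]
There is a random $\eta$-accurate instance with the given profile, and with a region $\widetilde G$ of target mass $\int_Gp_0$, such that the following holds. For every algorithm, the probability that one of its first $n$ runs ends in $\widetilde G$ is at most
\[
\xi+\min\{\delta'\bar N,\ 1-(1-\delta')^n\},\qquad\delta'=1\wedge(\delta+\xi).
\]
Here $\bar N$ is the expected number of runs, averaged over the instance. The dimension and the diameter of the support are $O(\log(2n/\xi))$.
\end{proposition}

\begin{proof}
Choose $J=2^m\in[8n/\xi,16n/\xi)$ and $J_1\in\{1,\dots,J-1\}$ with $|J_1/J-\delta|\le1/J$. Choose $R>0$ and the least integer $M$ such that
\[
2mn\,e^{-R^2/2}=\xi/4,\qquad(3/4)^M\le\xi/4 .
\]
We work in $\R^m\times\R^{2M}$.

\emph{Step 1: the laws.}
For $j\in\{0,1\}^m$, \emph{room} $j$ is the cube $(1+6R)j+[0,1]^m$. Let $\lambda_j$ be its uniform law. Its \emph{core} is the closed set of points within sup-distance $R$ of it. The cores are disjoint.

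For an integrable $p\ge0$ on $U$, let $S(p)$ be the measure on $U^M\subset\R^{2M}$ with density $p(u_1+\dots+u_M)$, where the sum is taken in the torus. If $p$ is a probability density, then under $S(p)$ the sum has density $p$, and any $M-1$ of the $u_l$ are independent and uniform.

Mark a uniformly random set $\mathcal J$ of $J_1$ rooms. Writing $\pi^0=\tau$, define for $0\le i\le k$
\[
\pi^i=\frac1{J_1}\sum_{j\in\mathcal J}\lambda_j\otimes S(p_i\one_G)+\frac1{J-J_1}\sum_{j\notin\mathcal J}\lambda_j\otimes S(p_i\one_{G^c}).
\]
The sum $u=u_1+\dots+u_M$ has density $p_i$ under $\pi^i$. The density of $\pi^i$ is $p_i(u)$ times a factor that does not depend on $i$. Hence the profile is unchanged. Set $\ell=0$ where all densities vanish. Let $\widetilde G$ be the set of points whose first block lies in a marked room. Then $\tau(\widetilde G)=\int_Gp_0$. The size bounds follow from the choices of $m$, $R$, and $M$.

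\emph{Step 2: the learned denoisers.}
Let $p_{ij}$ be the normalization of $p_i\one_G$ if $j$ is marked, and of $p_i\one_{G^c}$ otherwise. If that function has integral zero, set $p_{ij}=1$. Write $y/s=(x',x'')$ for the two blocks.
\begin{itemize}[leftmargin=1.2em]
\item For $s<1$, every $\hat D^i_s$ is the denoiser of $J^{-1}\sum_j\lambda_j\otimes S(1)$.
\item For $s\ge1$, let $j$ be the room nearest to $x'$, with ties broken by a fixed rule. The first block of $\hat D^i_s$ is the denoiser of $\lambda_j$. The second block is the denoiser of $S(p_{ij})$ if $x'$ lies in core $j$, and is zero otherwise.
\end{itemize}
These functions are bounded, and their first block is the same for all $i$.

\emph{Step 3: accuracy.}
Fix $i\ge1$ and let $\tilde\pi^i=J^{-1}\sum_j\lambda_j\otimes S(p_{ij})$. Then
\[
\TV(\pi^i,\tilde\pi^i)=\Big|\int_Gp_i-J_1/J\Big|\le\eta-7\xi/8,
\]
and the same holds for the lifts. It remains to couple $\hat\PP^i$ with the lift of $\tilde\pi^i$. By (ii), on $[0,1]$ the former is the uniform mixture over $j$ of the lifts of $\lambda_j\otimes S(1)$. Use the same $j$ in both mixtures.

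The densities of $\mathcal N(u,1)$ for $u\in[0,1]$ have a common minorant of mass $2\Pr(\mathcal N(0,1)>1/2)>1/2$. Thus the noisy observation of each $u_l\in U$ at time one can be generated as follows: independently for each $l$, with probability $1/4$, it is drawn from a fixed law that does not depend on $u_l$. If this happens for at least one $l$, the observations have the same law under $S(p_{ij})$ as under $S(1)$. The two laws of $Y_1$ therefore differ by at most $(3/4)^M$ in total variation. Given $Y_1$, both paths on $[0,1]$ are Brownian bridges.

After time one, the learned drift equals the denoiser of $\lambda_j\otimes S(p_{ij})$ as long as $x'$ stays in core $j$. By (i) and (ii), the paths can be coupled until it leaves. Under the lift, $x'_s$ is a point of room $j$ plus $B_s/s$. Time inversion and (iii) show that it is ever outside the core, for $s\ge1$, with probability at most $2me^{-R^2/2}$. Altogether,
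\[
\TV(\hat\PP^i,\PP^i)\le\eta-7\xi/8+\xi/4+\xi/4\le\eta .
\]

\emph{Step 4: a run inspects only one room.}
A run \emph{touches} room $j$ if $x'_s$ lies in core $j$ at some $s\in[1,\infty]$. Let $D'$ be the common first block of the denoisers. Because the weights sum to one, Eq.~\ref{eq:run} gives
\[
\dd x'_s=\frac{1+\kappa_s}{2s}\,(D'-x'_s)\,\dd s+\frac{\sqrt{\kappa_s}}{s}\,\dd B_s ,
\]
whatever the weights are. To move from one core to another, some coordinate must cross $[1+R,1+3R]$ upward or $[1+3R,1+5R]$ downward. Inside these intervals the drift opposes the crossing. Hence the martingale part of that coordinate, measured from the first touch, must reach absolute value $R$. Its quadratic variation is at most $\int_1^\infty s^{-2}\,\dd s=1$. By (iii), the probability that one of the first $n$ runs touches two rooms is at most $2mne^{-R^2/2}\le\xi$.

\emph{Step 5: searching the rooms.}
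The mark of room $j$ affects the denoisers and $\ell$ only in core $j$ at times $s\ge1$. We may therefore reveal each mark when its room is first touched. Stop the execution after $n$ runs, or when a run touches a second room, or when the first room touched by a run is marked.

Before each run, fewer than $n$ marks have been revealed, and all revealed rooms are unmarked. Given the past, that run causes a stop of the third kind with probability at most
\[
1\wedge\frac{J_1}{J-n}\le\delta' .
\]
The total probability of such a stop is at most $\delta'\bar N$, and also at most $1-(1-\delta')^n$. A run that ends in $\widetilde G$ touches a marked room. Adding the bound from Step 4 completes the proof.
\end{proof}

\begin{theorem}[Minimax cost of steering]\label{thm:main}
Fix a profile, $N\ge1$, and $\eta\in(0,1]$. Let $\Err=\Err(N,\eta)$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Suppose that $\Err<1$. On every $\eta$-accurate instance with this profile, stochastic Signed RF with the acceptance rule in Eq.~\ref{eq:accept} has total variation error at most $\Err$. It uses at most $N/(1-\Err)$ runs in expectation.
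\item Let $\gamma\in(0,1)$. Suppose that an algorithm uses at most $N$ runs in expectation on every $\eta$-accurate instance with this profile. Then its error is at least $\Err-\gamma$ on one such instance, whose dimension and support diameter are $O(\log(2N/(\gamma\eta)))$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $b$ be optimal and put $\beta=\sum_i b_i$. Since $\|(\tau-\mu_b)_+\|\ge1-\beta$, we have $\beta>0$. Let $q=\beta\nu_{b/\beta}$ and $q'=q\wedge(\mu_b)_+$. Proposition~\ref{prop:domination} gives $\|q-q'\|\le\eta\|b\|_1$. Both $q$ and $\mu_b$ have total mass $\beta$, so
\[
\|(\mu_b)_+-q'\|\le\|(\mu_b)_-\|+\eta\|b\|_1 .
\]
Now $\rho\,(\mu_b)_+=\tau\wedge(\mu_b)_+$. Hence $\rho q'\le\tau$, and
\begin{equation}\label{eq:covered}
\|\rho q'\|\ge1-\|(\tau-(\mu_b)_+)_+\|-\|(\mu_b)_-\|-\eta\|b\|_1
=1-\|(\tau-\mu_b)_+\|-\eta\|b\|_1 .
\end{equation}
The right side is $1-\Err$. Each run is accepted with probability $\|\rho q\|/\beta\ge(1-\Err)/N$, which gives the cost.

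The output law is $\rho q/\|\rho q\|$. If $\|\rho q\|\le1$, both this law and $\tau$ dominate $\rho q'$, so the error is at most $\Err$. Otherwise the output law is at most $\rho q\le\tau+(q-q')$, so the error is at most $\eta\|b\|_1\le\Err$.

Eq.~\ref{eq:covered} did not use optimality of $b$. When $\beta=1$, both $\nu_b$ and $\tau$ dominate $\rho q'$. This gives the one-run bound used in Sec.~\ref{sec:applications}.

(b) Take an optimal pair in Eq.~\ref{eq:dual} on the base space. Since $\Err\ge0$, its value of $\delta$ is at most one. Multiply the pair by $1-\gamma/4$. Since $\Err\le1$, this gives a set $G$ and a number $\delta\in[0,1]$ with
\[
\int_Gp_0-N\delta\ge\Err-\gamma/4,\qquad\Big|\int_Gp_i-\delta\Big|\le\eta-\gamma\eta/4 .
\]
Apply Proposition~\ref{prop:hide} with $\xi=\gamma\eta/(4N)$ and $n=\lceil4N/\gamma\rceil$. The algorithm makes more than $n$ runs with probability at most $\gamma/4$. Its output therefore lies in $\widetilde G$ with probability at most
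\[
\gamma/4+\xi+(\delta+\xi)N\le N\delta+3\gamma/4 .
\]
This bound holds for at least one choice of the marks. On that instance, $\tau(\widetilde G)=\int_Gp_0$, so the error is at least $\Err-\gamma$.
\end{proof}

For exclusion there is no target law. The profile is the law of the likelihood vector of $\pi^1,\dots,\pi^k$ together with $\one_{\mathcal B}$, and endpoints reveal both. An output in $\mathcal B\cup\{\bot\}$ is a failure. The profile does not record null sets, so points outside the support of the data may be forbidden.

\begin{theorem}[Minimax exclusion]\label{thm:exclusion}
Fix such a profile, $\eta\in(0,1]$, and an integer $n\ge1$. Among algorithms that make at most $n$ runs, the least worst-case failure probability over $\eta$-accurate instances with this profile is $\Leak(\eta)^n$.
\end{theorem}

\begin{proof}
Take the minimizing $a$ in Eq.~\ref{eq:leak}. By Proposition~\ref{prop:domination}, one signed run fails with probability at most $\Leak=\Leak(\eta)$. Make $n$ independent runs and return an allowed endpoint if there is one. This fails with probability at most $\Leak^n$.

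For the lower bound, realize the profile, including $\mathcal B$, on the base space. Take $h$ from Proposition~\ref{prop:dual} and $\gamma\in(0,1)$. Let $G^c$ represent $(1-\gamma)h$, so that every point of $G^c$ is forbidden. Apply Proposition~\ref{prop:hide}, omitting $p_0$, with
\[
\delta=1-(1-\gamma)\Leak,\qquad\xi=\gamma\eta .
\]
Declare a point allowed exactly when it lies in $\widetilde G$, its second block is in $U^M$, and the sum $u$ is allowed in the base space. This preserves the profile, since $u\in G^c$ almost surely in unmarked rooms. Membership depends only on the mark of the room containing the point, so Step 5 still applies. Every algorithm fails with probability at least $((1-\gamma)\Leak-\gamma\eta)_+^n-\gamma\eta$. Let $\gamma\downarrow0$.
\end{proof}

\begin{corollary}[Cost of a composition]\label{cor:composition}
Let $\mathcal K\subseteq\R_+^k$ be a closed convex cone with $\one$ in its interior. Let $F:\mathcal K\to[0,\infty)$ be continuous and homogeneous of degree one. Let $F^\wedge(z)$ and $F^\vee(z)$ be the maximum and minimum of $\sum_jF(z_j)$ over finite decompositions $z=\sum_jz_j$ in $\mathcal K$. Assume $F^\vee(\one)>0$, and put $\Gamma_F=F^\wedge(\one)/F^\vee(\one)$.

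Consider the profiles in which the density vector of $(\pi^1,\dots,\pi^k)$ lies in $\mathcal K$ and $\tau\propto F(\pi^1,\dots,\pi^k)$. All of them satisfy $\Err(\Gamma_F,\eta)\le C_F\eta$, where $C_F$ depends only on $F$ and $\mathcal K$. One of them satisfies $\Err(N,\eta)\ge1/2-N/\Gamma_F$ for all $N$ and $\eta$.
\end{corollary}

\begin{proof}
The extrema exist by Carath\'eodory's theorem and compactness. The functions $F^\wedge$ and $F^\vee$ are homogeneous, and are the concave and convex envelopes of $F$. Their supporting linear functions at the interior point $\one$ give vectors $b^\wedge,b^\vee$ with
\[
\langle b^\vee,z\rangle\le F(z)\le\langle b^\wedge,z\rangle\quad\text{on }\mathcal K,
\qquad\sum_i b^\wedge_i=F^\wedge(\one),\qquad\sum_i b^\vee_i=F^\vee(\one).
\]
Integrating the lower bound shows that the normalizing constant of $\tau$ is at least $F^\vee(\one)$. Thus $\tau\le\mu_b$ for $b=b^\wedge/F^\vee(\one)$. This proves the first claim with $C_F=\|b\|_1$.

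Let $(z_j)$ and $(z'_j)$ be maximizing and minimizing decompositions of $\one$, and put $\delta=1/\Gamma_F$. Take distinct points whose mass vectors under the $k$ models are $\delta z_j$ and $(1-\delta)z'_j$. The first group has mass $\delta$ under every model. Its target mass is
\[
\frac{\delta F^\wedge(\one)}{\delta F^\wedge(\one)+(1-\delta)F^\vee(\one)}=\frac1{2-\delta}\ge\frac12 .
\]
Use its indicator in Eq.~\ref{eq:dual}.
\end{proof}

Both the cone condition and the relation $\tau\propto F$ are properties of the profile. The hard instances of Theorem~\ref{thm:main} are therefore instances of the same composition.

\begin{theorem}[Self-tuning Signed RF]\label{thm:tuning}
Let $k\ge2$, $1\le N\le\Lambda$, and $0<\eps\le1/2$, and define $H$ by Eq.~\ref{eq:H}. Suppose that the flows are $\eta$-accurate with $\eta\le\eps^2/(\Lambda H^2)$. Suppose also that some $b$ satisfies
\[
\sum_i b_i=N,\qquad\|b\|_1\le\Lambda,\qquad\|(\tau-\mu_b)_+\|\le\eps .
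\]
Then the procedure of Sec.~\ref{sec:tuning} has total variation error at most $140\eps$ and makes $O(H^2N/\eps)$ runs. It does not use $b$, the profile, or the normalizing constant of $\tau$.
\end{theorem}

\begin{proof}
The number of runs is $n+n'=O(H^2N/\eps)$. Put $\Lambda_0=\Lambda/N$, $\gamma=\eps/N$, and $a^*=b/N$. Since $(\mu_b)_-\le(\tau-\mu_b)_+$ and $\eta\Lambda\le\eps$, Eq.~\ref{eq:patherror} gives
\begin{equation}\label{eq:neg}
\|(\hat\MM_{a^*})_-\|\le2\gamma .
\end{equation}

\emph{Step 1: a potential.}
For any $a$ with $\sum_i a_i=1$, define
\[
\Phi(a)=\|a-c\|_A^2,\qquad r_s(a)=\frac{\langle a,L_s\rangle}{\langle c,L_s\rangle}=1+\langle g_s,a-c\rangle .
\]
Initially $\Phi(a)\le1$ whenever $\|a\|_1\le\Lambda_0$. If $\Phi(a)\le H$, then Cauchy--Schwarz gives $|r_s(a)-1|\le H$ throughout a guarded run.

Suppose that such a run aborts with $r_s(a)=r$, and put $z=(r-1)/H\in[-1,1]$. Expanding Eq.~\ref{eq:update} gives
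\begin{equation}\label{eq:potential}
\Phi'(a)-\Phi(a)=z^2-2z+\frac{\|g\|^2_{(A')^{-1}}}{H^2}
\le-z_++3z_-+\frac1H
\le\frac{5-r_++3r_-}{H}.
\end{equation}

\emph{Step 2: there are fewer than $H^2/20$ aborts during tuning.}
For a coordinate vector $\mathbf e_i$, the ratio $r_s(\mathbf e_i)$ is positive. By induction, $\Phi(\mathbf e_i)\le1+H/4\le H$ through the first $H^2/20$ aborts. During this time,
\[
\operatorname{tr}A=\frac1k\sum_{i<j}\|\mathbf e_i-\mathbf e_j\|_A^2\le2(k-1)H,
\qquad\text{so}\qquad\det A\le(2H)^{k-1}.
\]
Initially $\det A=(4\Lambda_0^2)^{-(k-1)}$, and each abort multiplies it by $1+1/H\ge e^{1/(2H)}$. Reaching $H^2/20$ aborts would imply $H/40\le k\log(8H\Lambda_0^2)$, contrary to Eq.~\ref{eq:H}.

In particular, $\Phi(\mathbf e_1)\le H$ always. Since $A\succeq I/(4\Lambda_0^2)$, it follows that
\begin{equation}\label{eq:cnorm}
\|c\|_1\le1+2\Lambda_0\sqrt{kH}\le\Lambda_0H .
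\end{equation}

\emph{Step 3: change of measure.}
Fix a state. Let $\sigma$ be the abort time, and let $\QQ^\circ$ be the restriction of $\QQ_c$ to $\{\sigma=\infty\}$. If $\langle c,L_s\rangle=0$, the positive vector $L_s$ is not a multiple of $\one$. Thus $g$ diverges as this time approaches, and the run aborts earlier. Proposition~\ref{prop:domination} and optional stopping now give
\begin{equation}\label{eq:change}
\hat\MM_a=r_{s\wedge\sigma}(a)\,\QQ_c\qquad\text{on }\mathcal F_{s\wedge\sigma}.
\end{equation}
Taking $a=c$ and $s\to\infty$ shows that $\QQ^\circ$ is also the restriction of $\hat\MM_c$ to $\{\sigma=\infty\}$.

Let $r=r_\sigma(a^*)$ if the run aborts, and $r=0$ otherwise. Eqs.~\ref{eq:neg} and~\ref{eq:change} give
\[
\E\,r_-\le2\gamma,\qquad(\hat\MM_{a^*})_+(\sigma<\infty)\le\E\,r_++2\gamma .
\]
If $\Phi(a^*)\le H$, letting $s\to\infty$ in Eq.~\ref{eq:change} also gives $\hat\MM_{a^*}\le(1+H)\QQ^\circ$ on $\{\sigma=\infty\}$.

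Let $\TT$ be the lift of $\tau$, and put $K=(1+H)N$. By Eq.~\ref{eq:patherror}, $\|(\TT-N\hat\MM_{a^*})_+\|\le2\eps$. Hence, whenever $\Phi(a^*)\le H$,
\begin{equation}\label{eq:missing}
\Delta:=\|(\TT-K\QQ^\circ)_+\|\le4\eps+N\,\E\,r_+ .
\end{equation}
For every state, $\Delta\le1$.

\emph{Step 4: the selected state covers the target.}
Let $r^{(t)}$ be the value of $r$ in tuning run $t$. Let $T$ be the first run that starts with $\Phi(a^*)>H$, with $T=\infty$ if there is none. All sums in this step are over $t\le n$ with $t<T$. By the choice of $n$,
\[
H^2/100\le\gamma n\le H^2/50 .
\]
Each term of $Z=\sum_t r^{(t)}_-/H$ lies in $[0,1]$ and has conditional mean at most $2\gamma/H$. The inequality $e^x\le1+(e-1)x$ on $[0,1]$ gives
\[
\E e^Z\le\exp\big(2(e-1)\gamma n/H\big)\le e^{0.07H}.
\]
If $T\le n$, then Eq.~\ref{eq:potential} and Step 2 give $H<1+H/4+3Z$, so $Z>H/5$. Therefore $\Pr(T\le n)\le e^{-H/8}\le\gamma$.

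Summing Eq.~\ref{eq:potential} over the aborted runs and using $\Phi\ge0$ gives
\[
\E\sum_t r^{(t)}_+\le H+H^2/4+6\gamma n\le56\gamma n .
\]
By Eq.~\ref{eq:missing}, the uniformly selected state satisfies
\[
\E\Delta\le4\eps+56N\gamma+\gamma\le61\eps .
\]

\emph{Step 5: resampling.}
Fix the selected state. Let $\mathbb A$ be the restriction of $(\MM_c)_+$ to $\{\sigma=\infty\}$. Taking positive parts does not increase distance, so Eqs.~\ref{eq:patherror} and~\ref{eq:cnorm} give
\[
\|\mathbb A-\QQ^\circ\|\le\theta:=2\eta\Lambda_0H .
\]
Let $\psi$ be the weight of a path. The output does not depend on the normalization of $\tau$, so we compute $\psi$ with $\tau$ normalized. Then $\psi\mathbb A\le\TT$.

The measure $\psi\one\{\psi\le2K\}\mathbb A$ is the restriction of $\TT$ to the set where its density is at most $2K$ times that of $\mathbb A$. Off this set, $\TT\le2(\TT-K\mathbb A)$, so the omitted mass is at most $2(\Delta+K\theta)$. Put $\mathbb A'=\mathbb A\wedge\QQ^\circ$ and $\mathbb G=\psi\one\{\psi\le2K\}\mathbb A'$. Then
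\[
\mathbb G\le\TT,\qquad\|\mathbb G\|\ge1-2\Delta-4K\theta .
\]

Modify the sampler by giving weight zero to draws from the component $\QQ^\circ-\mathbb A'$. This changes its output with probability at most $n'\theta$. The modified weights have mean $\|\psi\mathbb A'\|\le1$. Condition on one draw, and apply Jensen's inequality to the sum of the other weights. The selected path lies in an event $E$ with probability at least
\[
n'\int_E\frac{\psi}{\psi+n'-1}\,\dd\mathbb A'\ge\frac{n'}{n'+2K}\,\mathbb G(E).
\]
The error for this state is therefore at most
\[
2K/n'+2\Delta+4K\theta+n'\theta .
\]
Finally, $K/\eps\le n'\le2HN/\eps$. The assumption on $\eta$ gives $n'\theta\le4\eps$ and $4K\theta\le8\eps$. Averaging over the state bounds the error by $(2+122+8+4)\eps\le140\eps$.
\end{proof}

\begin{remark}[Early stopping, discretization, and extra drift]\label{rem:steps}
The upper bounds use two properties of the models. The learned likelihoods are positive continuous martingales, and the ideal path laws share one conditional law given the endpoint. Both properties hold on a finite horizon $[0,S]$ with endpoint $Y_S/S$, if each $\pi^i$ is replaced by $\pi^i*\mathcal N(0,I/S)$ and lifts are defined by Brownian bridges. They also hold when each denoiser is frozen between grid times. In that case $\eta$ includes the discretization error of the unguided samplers. A signed run then evaluates each network once per grid time, although its weights still evolve continuously.

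The lower bounds persist if each run may add to Eq.~\ref{eq:run} an adapted drift $f_s$ with $\int_0^\infty|f_s|^2\,\dd s\le E_0$, for a fixed $E_0$. After time one, such a drift moves $x'$ by at most $\sqrt{E_0}$. It suffices to increase $R$ by this amount in Proposition~\ref{prop:hide}, with a corresponding increase in the diameter.
\end{remark}

\end{document}
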